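\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\OA}{\ensuremath{\mathit{OA}}}
\newcommand{\NA}{\ensuremath{\mathit{NA}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the Power of Sisterhood in Uniformly Random Gale-Shapley Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonczarowski and Friedgut \cite{GF} showed that if some women lie in the
men-proposing Gale-Shapley algorithm and no liar is worse-off, then no woman is
worse-off. They asked how much such lies are worth when preferences are random.

In this paper, we answer this question to first order for $n$ men and $n+d$
women with independent, uniformly random, complete lists. The liars are chosen
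with full knowledge of the preferences, and may reorder their lists but not
shorten them. For all $d,k=o(n)$, with high probability the best lie by at most
$k$ women that hurts none of them brings the average rank of the men to
$(1+o(1))t$, and that of the matched innocent women to $(1+o(1))n/t$, where
\[
t=\ln\frac{n}{d+1}+\frac{k}{d+1}.
\]
A larger coalition that hurts none of its members does no better, unless more
than $k$ of them forgo a better match which they could get by changing their own
lie. Thus lies in equilibrium have no first-order effect, whereas in a balanced
market $\ln n$ coordinated liars halve the women's average rank. We also show
that in a balanced market, any number of liars growing faster than $\ln^2 n$ can
improve this rank by an unbounded factor with every liar strictly better-off.
\end{abstract}

\section{Background}

\subsection{The Gale-Shapley Algorithm}

Let $M$ be a set of $n$ men and $W$ a set of $n+d$ women, where $d\ge0$. Each
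person strictly orders all people of the opposite sex, and prefers any of them
to staying single. The \emph{rank} of a matched person is the position of their
match on their true list, the best being $1$.

\begin{defn}
A matching is a set of disjoint man-woman couples. A man and a woman block it if
each prefers the other to their present situation. A matching is stable if no
pair blocks it, and internally stable if no pair of matched people blocks it.
\end{defn}

We use the algorithm in the following standard form.

\begin{thm}[\cite{GS,MW}]\label{order}
Let the men go down their lists, taking turns in any order, each serenading
under one window at a time and moving on only when rejected. Suppose that a
woman rejects a man only after a man whom she prefers has serenaded her, and
that in the end the men stand under distinct windows. Then the resulting
matching is stable, and does not depend on the choices made.
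\end{thm}

Unless stated otherwise, we let the men enter one at a time, and a woman with
two men under her window rejects the worse at once. The last serenade is then
made to a woman who has had no other.

\subsection{Previous Results}

We follow the notation of \cite{GF}. Let the women of a set $L$, the
\emph{liars}, declare false orders of all the men. The other women are
\emph{innocent}. The runs on the true and on the declared preferences are called
\OA{} and \NA{}, and their outcomes are called $O$ and $N$. A person is
\emph{better-off} or \emph{worse-off} according to how they truly compare $N$
with $O$.

\begin{defn}
A conspiracy is a set of lying women, together with their declared orders, such
that no liar is worse-off.
\end{defn}

\begin{thm}[Sisterhood, \cite{GF}]\label{sisterhood}
Under a conspiracy, no woman is worse-off and no man is better-off.
\end{thm}

An example in \cite{GF} shows that a conspiracy may depend on a liar who settles
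for less than she could get, and that its outcome may be unstable. That paper
closes by asking whether lies can be very beneficial under random preferences,
and whether the damage to the men usually exceeds the gain of the women.

Much is known about \emph{stable} matchings under uniformly random preferences.
For $d=0$, the average ranks under $O$ are about $\ln n$ for the men and
$n/\ln n$ for the women, and these values are exchanged in the women-optimal
stable matching \cite{Pittel89}. In every stable matching their product is about
$n$ \cite{Pittel92}. For $1\le d=o(n)$, Ashlagi, Kanoria and Leshno \cite{AKL}
showed that all stable matchings have average ranks of about $\ln(n/d)$ and
$n/\ln(n/d)$, which leaves little room for manipulation by an individual. If
lists may be truncated and $d=0$, then a single woman can bring the women's
average rank down to order $\ln n$ \cite{Kupfer18,Kupfer26}, and
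$(\frac12+o(1))\ln n$ women, in expectation, can force the women-optimal stable
matching \cite{NNV}. These manipulations have stable outcomes.

When lists may only be reordered, as in the basic scenario of \cite{GF}, the
known results are mostly algorithmic. Teo, Sethuraman and Tan \cite{TST} compute
the best lie of one woman, and find in simulations that it rarely helps her.
Kobayashi and Matsui \cite{KM} characterize the matchings which a given set of
women can induce. Women with a single suitor are central to their
characterization, as they will be here. Shen, Deng and Tang \cite{SDT} compute
lies which are Pareto-optimal among those with stable outcomes. We know of no
earlier work that determines how far the best coalition of a given size can move
a random market by reordering its lists.

\section{Random Markets}

\subsection{The Theorem}

From now on, the true orders are independent and uniformly random. Conspiracies,
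including their membership, may depend on all of these orders.

\begin{defn}
A liar is an altruist if, by changing her own declaration alone, she could get a
man whom she truly prefers to her match under $N$.
\end{defn}

In the terms of \cite{GF}, an altruist is a woman whose lie is not
personally-optimal. Given a conspiracy, let $R_M$ be the average rank of the men
under $N$, and let $R_W$ be the average rank under $N$ of the matched women who
are not altruists. Let $d=d(n)$ and $k=k(n)$ be nonnegative integers, both
$o(n)$, and put
\[
r=d+1,\qquad \tau=\ln\frac nr,\qquad t=\tau+\frac kr .
\]
Note that $\tau\to\infty$ and $rt=o(n)$. We write ``whp'' for ``with probability
tending to $1$ as $n\to\infty$''.

\begin{thm}\label{main}
Under the above conditions, for every fixed $\eps>0$, whp:
\begin{enumerate}[(a)]
\item\label{upper} Every conspiracy with at most $k$ altruists, whatever its
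size, has $R_M\le(1+\eps)t$ and $R_W\ge(1-\eps)n/t$.
\item\label{lower} Some conspiracy of at most $k$ women has $R_M\ge(1-\eps)t$
and $R_W\le(1+\eps)n/t$.
\end{enumerate}
For conspiracies of at most $k$ women, both parts also hold with $R_W$ taken
over the matched innocent women.
\end{thm}

Truth-telling gives $R_M\sim\tau$ and $R_W\sim n/\tau$. Hence $o(r\tau)$
altruists change nothing to first order, even if all the women lie, while
$cr\tau$ liars can divide $R_W$ by $1+c$. In particular, with one extra woman,
polylogarithmically many liars can improve on every stable matching by an
unbounded factor, although the stable matchings are all nearly the same. For
$d=0$, about $\sqrt n$ liars equalize $R_M$ and $R_W$. For $d=0$ and
$n/\ln n\ll k\ll n$, the innocent women can reach average rank $o(\ln n)$, which
is better than in the women-optimal stable matching.

Let us explain the formula. The algorithm stops once $n$ women have been
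serenaded, so to prolong it one must keep the men away from the last $r$ windows.
Each unit added to the men's average rank sends about $r$ more men toward these
windows, and each of them can be stopped by one woman who keeps him against her
own interest. For part (\ref{upper}), we must exclude that a well-chosen liar
stops several men through the long rejection chains she sets off. We do so by a
counting argument in an auxiliary market that does not depend on the declared
orders. For part (\ref{lower}), we must produce an actual run of the algorithm,
which we find by a search with backtracking.

We generate the preferences from independent uniform \emph{scores}
$x_{mw},y_{mw}\in[0,1]$: man $m$ prefers women with smaller $x_{mw}$, and woman
$w$ prefers men with smaller $y_{mw}$. Asymptotic statements about random
quantities are meant in probability, and uniformly over the family in question.
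For instance, ``$A\sim B$ for all $\sigma$'' means that for each fixed $\eps>0$,
whp every $\sigma$ satisfies $|A/B-1|\le\eps$. The letter $c$ denotes positive
constants, which may depend on other fixed constants.

\subsection{Nearly Stable Matchings}

Let $\cS$ be the family of all matchings with at least $n-k-1$ couples that are
internally stable under the true preferences. For $\sigma\in\cS$ and for the
people matched by it, let
\[
u_m=x_{m\sigma(m)},\qquad v_w=y_{\sigma(w)w},\qquad
U=U(\sigma)=\sum u_m,\qquad V=V(\sigma)=\sum v_w .
\]
For every man, matched or not, let
\[
z_m=\min\{x_{mw}: w\text{ is matched by }\sigma\text{ and }y_{mw}\le v_w\},
\]
with $z_m=1$ if there is no such woman. By internal stability, $z_m=u_m$ for
matched men.

The next lemma extends Pittel's law of hyperbola \cite{Pittel92} to $\cS$, using
Knuth's integral formula \cite{Knuth}. Ashlagi, Braverman and Zhao \cite{ABZ}
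proved an exponential law by a union bound of this kind, in a more general model
and with $o(\sqrt n)$ exceptional people.

\begin{lemma}\label{structure}
For every fixed $K>0$, the following hold for all $\sigma\in\cS$.
\begin{enumerate}
\item $UV\sim n$ and $\sum_{m\in M}z_m\sim U$.
\item The number of women with $Uv_w>\kappa$ is $(e^{-\kappa}+o(1))n$, uniformly
in $0\le\kappa\le K$.
\item The men with $Vz_m>K$ contribute at most a fraction $(K+1)e^{-K}+o(1)$ of
$\sum z_m$. The women with $Uv_w>K$ contribute at most this fraction of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whp all scores exceed $n^{-3}$, so we need only count matchings with
$n^{-3}\le U\le n$. Since $k+d=o(n)$, there are $e^{o(n)}$ ways to choose a size
$s\ge n-k-1$, a set of $s$ men and a set of $s$ women. Fix such a choice and one
of the $s!$ bijections, and number its couples. Given the vectors $u$ and $v$,
the probability of internal stability is
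\[
\prod_{i\ne j}(1-u_iv_j)\le\exp\Bigl(-UV+\sum_iu_iv_i\Bigr)
\le\exp\bigl(-UV+\sqrt{UV}\bigr),
\]
because $\sum u_iv_i\le\min(U,V)$. Write $u=Ua$, $v=Vb$ and $\Gamma=UV$. With
$\pi$ denoting the uniform distribution on the simplex,
\[
s!\,e^{-UV}\,du\,dv
=s\,\frac{dU}{U}\cdot\frac{\Gamma^{s-1}e^{-\Gamma}}{(s-1)!}\,d\Gamma\,
d\pi(a)\,d\pi(b).
\]
The integral of $dU/U$ is $4\ln n$. The factors involving $\Gamma$, $a$ and $b$
form a probability distribution, under which each of the vectors $\Gamma a=Vu$
and $\Gamma b=Uv$ has independent standard exponential coordinates. Under this
distribution $\Ex e^{2\sqrt\Gamma}=e^{O(\sqrt n)}$, since
$2\sqrt\Gamma\le\sqrt s+\Gamma/\sqrt s$. By Cauchy-Schwarz, for any measurable
set $B$, the expected number of our matchings with $(Vu,Uv)\in B$ is at most
\begin{equation}\label{count}
e^{o(n)}\max_s\Pr\bigl((\Gamma a,\Gamma b)\in B\bigr)^{1/2}.
\end{equation}

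Let $\xi$ be standard exponential, and let $f(\xi)$ be one of $\xi$,
$\mathbf 1_{\xi>\kappa}$ and $\xi\mathbf 1_{\xi>K}$. By Cram\'er's theorem, a sum
of $s$ independent copies of $f(\xi)$ deviates from its mean by $\eps n$ with
probability at most $e^{-cn}$. By (\ref{count}), both $\sum f(Vu_i)$ and
$\sum f(Uv_i)$ are therefore $(\Ex f(\xi)+o(1))n$ for all $\sigma\in\cS$.
Uniformity in $\kappa$ follows by monotonicity.

It remains to show that the at most $k+1$ unmatched men contribute $o(n)$ to
$\sum Vz_m$. Given all scores between matched people, their values $z_m$ are
independent, and $\Pr(z_m>z)=\prod_w(1-zv_w)\le e^{-Vz}$ for $z<1$. So
$\Ex e^{Vz_m/2}\le2$, and their contribution exceeds $\eps n$ with conditional
probability at most $2^{k+1}e^{-\eps n/2}$. By (\ref{count}), the expected
number of matchings for which this happens tends to $0$.
\end{proof}

Letting $K$ grow, and noting that $V\to\infty$ when $U\le2t$, we obtain:

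\begin{cor}\label{few}
For all $\sigma\in\cS$, any $o(n)$ men contribute $o(U)$ to $\sum z_m$, and any
$o(n)$ women contribute $o(V)$ to $V$. If $U\le2t$, then for each fixed
$\delta>0$, only $o(t)$ men have $z_m>\delta$.
\end{cor}

\subsection{The Truthful Run}

We reveal the scores gradually. Each man $m$ has a \emph{pointer} $e_m$, which
moves continuously upward from $0$ while he looks for his next window. When it
reaches $x_{mw}$, both scores of this pair are revealed. One pointer moves at a
time, and time is measured by the \emph{clock} $\sum_m-\ln(1-e_m)$. As
$-\ln(1-x_{mw})$ is standard exponential, the moving pointer reaches each woman
it has not yet reached at rate $1$, with a fresh uniform score $y_{mw}$. We shall
use the usual coupling of events whose rates are bounded by constants with
independent Poisson processes of these constant rates.

Let $D$ be the set of the $d$ women who are single under $O$. For $w\notin D$,
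let $q_w=y_{O(w)w}$. Call a woman a \emph{candidate} if exactly one man serenades
her during \OA. A \emph{flight} is the sequence of serenades a man makes from the
moment he enters, or is displaced, until some woman keeps him.

\begin{lemma}\label{truthful}
For every fixed $K>0$, whp:
\begin{enumerate}
\item Each person takes part in at most $\ln^4n$ serenades during \OA.
\item $U(O)\sim\tau$ and $V(O)\sim n/\tau$.
\item There are at most $re^{2\sqrt\tau}$ candidates.
\item The last flight of \OA{} includes a rejection by a woman $l$ with
$q_l>K/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Pittel \cite{Pittel92} proved that for $d=0$, whp every man has rank
$O(\ln^2n)$ under $O$. Adding women hurts no man \cite{GSo}. Let
$\rho=(\ln^3n)/n$. By Chernoff's bound, whp every man has at least
$\frac12\ln^3n$ scores below $\rho$ among the first $n$ women, and nobody belongs
to more than $\ln^4n$ pairs with $x_{mw}\le\rho$. So whp all pointers stay below
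$\rho$, and the claim follows.

2. While $i$ women are still unserenaded, one of them is reached at rate $i$. The
final clock is thus a sum of independent exponentials of rates $n+d,\dots,r$,
with mean $\tau+O(1)$ and variance $O(1)$. As the pointers stay below $\rho$, it
is asymptotic to $U(O)$. Lemma \ref{structure} gives $V(O)$.

3. Until a woman has two suitors, she is reached at rate $1$, except while her
first suitor is moving. If his pointer stays below $\rho$, he moves for less than
one unit of time. Let $s=\tau-\sqrt\tau$. The probability that she is a
candidate, the pointers stay below $\rho$, and the final clock exceeds $s$, is at
most $\Pr(\mathrm{Poisson}(s-1)\le1)=se^{1-s}$. The sum over all women is
$O(r\tau e^{\sqrt\tau})$, and we apply Markov's inequality.

4. At the start of a flight, let $Q$ be the sum of the scores $y$ currently held
by the women. Let $B$ be the set of women who hold a score above $K/\tau$ and
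whom the flying man has not reached. Call the flight \emph{regular} if $n-1$
women hold men, $Q\le2n/\tau$, and $|B|\ge e^{-2K}n/2$. At the start of the last
flight, $n-1$ women hold their matches under $O$. So by parts 1 and 2 and Lemma
\ref{structure}, whp the last flight is regular.

Condition on the history up to the start of a regular flight. It is the last one
if the man reaches one of the $r$ unserenaded women before any other woman keeps
him. Rescale his unrevealed scores to $[0,1]$. Since $1-vx\ge(1-x)^v$ for
$v,x\in[0,1]$, this has probability at least
\[
\int_0^1r(1-x)^{r-1}(1-x)^Q\,dx=\frac r{r+Q}.
\]
The probability that the flight is the last one and misses $B$ is at most
$r/(r+|B|)$. The ratio of the latter probability to the former is $o(1)$,
uniformly. Summing over the flights, the probability that the last flight is
regular and misses $B$ is $o(1)$.
\end{proof}

We can now reduce Theorem \ref{main} to a statement about a single number. Given
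a conspiracy, let $X=\sum_mx_{mN(m)}$, and let $\sigma_N$ be $N$ without the
couples of the altruists.

\begin{lemma}\label{reduction}
For all conspiracies with at most $k$ altruists, $\sigma_N\in\cS$ and
\[
R_M\sim X\sim U(\sigma_N),\qquad R_W=(1+o(1))\frac nX+o\Bigl(\frac nt\Bigr).
\]
If there are at most $k$ liars, the same holds with ``liars'' in place of
``altruists'' in the definitions of $\sigma_N$ and $R_W$.
\end{lemma}

\begin{proof}
If $(m,w)$ blocks $N$, then $m$ serenaded $w$ during \NA{} and was rejected,
although she truly prefers him to $N(w)$. So $w$ is a liar. Had she moved $m$ to
the top of her declared list, the run would have been the same until his arrival,
and she would then have kept him. So $w$ is an altruist. It follows that
$\sigma_N\in\cS$, and that $x_{mN(m)}\le z_m$ for every man. Hence
$U(\sigma_N)\le X\le\sum z_m$, and by Lemma \ref{structure}, $X\sim U(\sigma_N)$
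and $V(\sigma_N)\sim n/X$.

To pass from scores to ranks, fix $\eps>0$. For a person with sorted scores
$s_1<\dots<s_{n'}$, where $n'\in\{n,n+d\}$, let
$\Delta=\max_i(|n's_i-i|-\eps i)_+$. Chernoff's bound, applied to the number of
scores below a threshold, gives $\Pr(|n's_i-i|>\eps i+h)\le2e^{-c(i+h)}$ for
$h\ge0$. Thus $\Ex\Delta=O(1)$, and the sum of $\Delta$ over all people is $O(n)$
in probability. Therefore, simultaneously for all sets of people and all choices
of their matches, the total rank is $(1\pm O(\eps))n$ times the total score, up
to an additive $O(n)$. This adds $O(1)$ to the averages, which is negligible:
$n/t\to\infty$, and $X\ge U(O)\sim\tau$ by Theorem \ref{sisterhood}.

The proof of the last assertion is identical.
\end{proof}

\subsection{What No Conspiracy Can Do}

The following deterministic fact is what limits each altruist to stopping one
man. It concerns markets in which only the edges of a bipartite graph may be
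matched or may block. Maximum internally stable matchings were studied by Tan
\cite{Tan}; we include the short proof that we need.

\begin{lemma}\label{size}
In such a market, no internally stable matching $\sigma$ has more couples than a
stable matching $\mu$.
\end{lemma}

\begin{proof}
Otherwise, there is a path $m_0,w_0,m_1,w_1,\dots,m_j,w_j$ with
$(m_i,w_i)\in\sigma$ and $(m_{i+1},w_i)\in\mu$, whose ends are single under
$\mu$. The man $m_0$ prefers $w_0$ to his situation under $\mu$. Suppose that
$i<j$ and that $m_i$ prefers $w_i$ to his situation under $\mu$. By stability of
$\mu$, $w_i$ prefers $m_{i+1}$ to $m_i$. By internal stability of $\sigma$,
$m_{i+1}$ then prefers $w_{i+1}$ to $w_i$. By induction, $m_j$ and the single
woman $w_j$ block $\mu$, a contradiction.
\end{proof}

Fix $\eps\in(0,1)$ and a constant $K$ with $4e^{-\eps K}<\eps/4$, and put
\[
s=\frac kr+2\eps t,\qquad
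\beta=\frac K{\tau+s}=\frac K{(1+2\eps)t},\qquad
\alpha=\frac{4e^Krt}n .
\]
Both $\alpha$ and $\beta$ tend to $0$. Let $A$ be a random set which contains
each woman with probability $\alpha$, independently of each other and of the
market.

\begin{defn}
For a candidate $w^*$, let $m^*=O(w^*)$ and $Z=D\cup\{w^*\}$. The market $G(w^*)$
consists of the $n-1$ men other than $m^*$ and the $n-1$ women outside $Z$, with
their true preferences. A pair $(m,w)$ is an edge if
\begin{enumerate}
\item $x_{mO(m)}\le x_{mw}<\min_{w'\in Z}x_{mw'}$, and
\item either $w\notin A$ or $y_{mw}\le\beta$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{deficiency}
Whp over the market and $A$, for every candidate $w^*$, the Gale-Shapley
algorithm on $G(w^*)$ leaves at least $k+\eps rt$ women single.
\end{lemma}

\begin{proof}
Condition on the history of \OA. By Lemmas \ref{structure} and \ref{truthful}, we
may assume that there are at most $re^{2\sqrt\tau}$ candidates, and that
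$(1+o(1))ne^{-\beta\tau}$ women have $q_w>\beta$. Fix a candidate. The algorithm
on $G(w^*)$ can start from the final state of \OA, with each woman of
$A_0=\{w\in A\setminus Z:q_w>\beta\}$ dismissing her man. Restart the clock at
this point. A man drops out when his pointer reaches $Z$, and this happens to the
moving man at rate $r$. A woman of $A_0$ stays single until she is reached with a
score of at most $\beta$, which happens at rate at most $\beta$. At the end, there
are as many single women as men who have dropped out.

If the algorithm is still running at time $s$, the number of men who have dropped
out by then is given by a Poisson variable $P$ of mean $rs=k+2\eps rt$. If it has
stopped by then, the single women include each $w\in A_0$ whose dominating
Poisson process of rate $\beta$ has no point before time $s$. The number of these
is a binomial variable $P'$ of mean
\[
(1+o(1))\,ne^{-\beta\tau}\cdot\alpha e^{-\beta s}=(4+o(1))rt .
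\]
In both cases at least $\min(P,P')$ women end up single. Since $k\le rt$,
Chernoff's bound gives $\Pr(\min(P,P')<k+\eps rt)\le2e^{-crt}$. There are only
$e^{o(rt)}$ candidates, and the lemma follows.
\end{proof}

We now complete the proof of part (\ref{upper}) of Theorem \ref{main}. By
Markov's inequality, whp the market is such that the conclusion of Lemma
\ref{deficiency} holds with probability at least $1/2$ over $A$. Fix such a
market, for which the estimates of Lemma \ref{structure} also hold, and assume
for contradiction that some conspiracy with at most $k$ altruists has
$U(\sigma_N)>(1+\eps)(1+2\eps)t$. Note that this conspiracy is fixed before $A$
is drawn.

Let $w^*$ be the woman who receives the last serenade of \NA. She has a single
suitor in \NA. By Theorem \ref{sisterhood}, every serenade of \OA{} also takes
place in \NA. Hence the same $n$ women are serenaded in both runs, $w^*$ is a
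candidate, and her suitor is $m^*=O(w^*)$. No other man reaches $Z$ during \NA,
so every other couple of $N$ satisfies the first condition for being an edge of
$G(w^*)$.

Since $\beta U(\sigma_N)>(1+\eps)K$, Lemma \ref{structure} shows that at most
$(e^{-(1+\eps)K}+o(1))n$ women of $\sigma_N$ have $v_w>\beta$. The expected number
of them in $A$ is at most $(4e^{-\eps K}+o(1))rt\le\eps rt/4$. So with
probability at least $3/4$, fewer than $\eps rt$ couples of $\sigma_N$ violate
the second condition. Choose $A$ for which this holds together with the
conclusion of Lemma \ref{deficiency}. Removing these couples and $(m^*,w^*)$ from
$\sigma_N$ leaves an internally stable matching of $G(w^*)$ with more than
$n-1-k-\eps rt$ couples. But $G(w^*)$ has a stable matching with at most
$n-1-k-\eps rt$ couples, contradicting Lemma \ref{size}.

As $\eps$ is arbitrary, part (\ref{upper}) follows from Lemma \ref{reduction}.
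\qed

\subsection{An Asymptotically Optimal Conspiracy}\label{construction}

Fix $\eps\in(0,1/4)$ and $K\ge1$. If $k/r\le3\eps t$, then truth-telling already
gives $X\sim\tau\ge(1-3\eps)t$. We may therefore assume that $k/r>3\eps t$, so
that $k\to\infty$ and whp $U(O)<(1-2\eps)t$.

Let the last flight of \OA{} be made by $m^*$ and end at $w^*$, and let $l$ be
the first woman in it who rejects him and has $q_l>K/\tau$ (Lemma
\ref{truthful}). Let $Z=D\cup\{w^*\}$ and $W_0=W\setminus(Z\cup\{l\})$. Call $m$
\emph{acceptable} to $w\in W_0$ if $y_{mw}<q_w$.

By keeping $m^*$ for a while, $l$ can reject all her other suitors without
shortening her list. This keeps the algorithm running, as in the analysis of
stable husbands by Knuth, Motwani and Pittel \cite{KMP}. The task of the other
liars is to keep the men away from $Z$, and we find them by the following
\emph{search}.

Initially, each $w\in W_0$ has $O(w)$ under her window, and $l$ has both $O(l)$
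and $m^*$. The pointers are where \OA{} left them, $m^*$ is marked \emph{stuck},
and a stack of moves is empty. At all times one woman of $W_0\cup\{l\}$, the
\emph{current} one, has two men, and each of the others has one. Repeat the
applicable step:
\begin{enumerate}
\item If the current woman has a man who is not stuck, she sends him off. If both
are not stuck, she sends off the one she truly likes less. His pointer advances,
ignoring $l$, until it reaches a woman of $Z$ or a woman of $W_0$ to whom he is
acceptable. In the first case he is marked stuck and stays where he was. In the
second case he moves to that woman's window, and the move is pushed onto the
stack.
\item If both her men are stuck, the top move is popped and undone: the man who
made it, who is one of these two, returns to the window he came from. If the
stack is empty, the search \emph{fails}.
\end{enumerate}
Pointers never move back, and marks are never removed. The positions of the men
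are always those obtained by performing the moves on the stack. Observe that a
window with a stuck man under it has a stuck man at all later times, and that
this applies to both windows of any undone move.

\begin{lemma}\label{legal}
Suppose that at some instant the pointer of a man $\tilde m$ passes
$x_{\tilde ml}$, and that $y_{\tilde ml}<q_l$. Then the women who have stuck men
at this instant can form a conspiracy under which $l$ is matched with $\tilde m$,
$w^*$ with $m^*$, and each $w\in W_0$ with the man other than $\tilde m$ under
her window.
\end{lemma}

\begin{proof}
Call this matching $N$. Let $l$ declare $\tilde m$ first and $m^*$ second, and
let each $w\in W_0$ with a stuck man declare $N(w)$ first. All the remaining men
are listed in their true order. Consider the following run. Follow \OA{} until
$m^*$ serenades $l$, and let her reject $O(l)$. Perform the moves on the stack
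from bottom to top, each moving man being rejected by the women he passes. Let
$\tilde m$ proceed to $l$, who rejects $m^*$. Finally, let $m^*$ complete his
flight to $w^*$. Each man goes down his list, and the run ends with $N$. By
Theorem \ref{order}, it suffices to check that each rejection agrees with the
declared orders.

A woman $w\in W_0$ never rejects $N(w)$ in this run, so any rejection by her that
agrees with her true order agrees with her declared one. This covers her
rejections during \OA, those of men who pass her as unacceptable, that of $m^*$,
and those made in step 1 when neither man was stuck. In the remaining case, she
sent a man off in favor of a stuck man $b$. Stuck men make no new moves, so $b$
could have left only by the undoing of a move that was already on the stack at
that time. This has not happened, since the departure in question is still on the
stack, or is the ongoing departure of $\tilde m$. So $b=N(w)$, whom she declares
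first.

The rejections by $l$ before $m^*$ arrives agree with her true order and involve
neither $m^*$ nor $\tilde m$. After that she rejects men in favor of $m^*$, and
finally rejects $m^*$ in favor of $\tilde m$, as declared.

Each $w\in W_0$ ends up with $O(w)$ or with an acceptable man, and $l$ is
better-off. So no liar is worse-off.
\end{proof}

Let $E=\sum_me_m$, which starts at $U(O)$ and increases continuously. We stop the
search when it fails, when $k$ men (including $m^*$) are stuck, or when
$E=(1-\eps)t$. At any instant, let $\sigma$ match each woman of $W_0$ who has no
stuck man with her favorite man under her window.

\begin{lemma}\label{invariant}
Throughout the search, $\sigma\in\cS$ and $e_m\le z_m$ for all $m$. Consequently,
$U(\sigma)\le E$ and $U(\sigma)\sim E$.
\end{lemma}

\begin{proof}
There are at least $(n-2)-(k-1)$ couples in $\sigma$. A woman $w$ of $\sigma$ has
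never had a stuck man, so she has chosen truthfully throughout, and no move to or
from her window has been undone. Hence she prefers $\sigma(w)$ to every man $m$
with $x_{mw}<e_m$. This gives $e_m\le z_m$. It also gives internal stability,
because the men of $\sigma$ have $e_m=x_{m\sigma(m)}$. Thus
$U(\sigma)\le E\le\sum z_m$, and Lemma \ref{structure} applies.
\end{proof}

\begin{lemma}\label{budget}
Whp the search does not stop because $k$ men are stuck.
\end{lemma}

\begin{proof}
Let $\delta=\eps/4$. The moving man gets stuck at rate $r$. The total time during
which the moving pointer is at most $\delta$ is at most
$((1-\eps)t-U(O))/(1-\delta)$. So the number of men who get stuck during this
time is dominated by a Poisson variable of mean
\[
\frac{k-\eps rt+o(rt)}{1-\delta}\le k-\frac{\eps rt}2 .
\]
Since $k\le rt$ and $rt\to\infty$, whp this number is at most $k-\eps rt/3$.
Every other stuck man, apart from $m^*$, has $z_m\ge e_m>\delta$. By Corollary
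\ref{few} there are $o(t)$ such men, so whp fewer than $k$ men are stuck.
\end{proof}

\begin{lemma}\label{nofail}
Whp the search does not fail.
\end{lemma}

\begin{proof}
Define a directed graph on $M\setminus\{m^*\}$, with an arc from $m$ to $O(w)$
whenever $m$ is acceptable to $w\in W_0$ and $w$ lies between $O(m)$ and the
first woman of $Z$ on his list. Suppose that the search fails, let $m\ne m^*$ be
stuck, and consider such an arc. Before getting stuck, $m$ moved to $w$, and this
move was later undone. So $w$ has a stuck man. As the stack is empty, this man is
$O(w)$. Since $O(l)$ is stuck too, all men reachable from $O(l)$ are stuck. It is
thus enough to show that whp more than $k$ men are reachable from $O(l)$.

Condition on the history of \OA, and reveal the arcs of one discovered man at a
time, starting from $O(l)$, for as long as at most $k$ men have been discovered.
When we examine $m$, by Lemmas \ref{structure} and \ref{truthful} there are at
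least $cn$ women $w\in W_0$ with $q_w>1/\tau$, whom $m$ did not reach during
\OA, and for whom $O(w)$ is undiscovered. With probability $1-o(1)$, he is
acceptable to at least $cn/(2\tau)$ of them. Since $r=o(n/\tau)$, with
probability $1-o(1)$ two of those precede all of $Z$ on his list. So the number
of discovered but unexamined men goes up at each step with conditional
probability at least $1-\eta$, where $\eta=o(1)$, and otherwise goes down by at
most $1$. It reaches $0$ with probability at most $\eta/(1-\eta)=o(1)$.
\end{proof}

We now complete the proof of part (\ref{lower}) of Theorem \ref{main}. By the
last two lemmas, whp the search continues until $E=(1-\eps)t$. Let $I_m$ be the
interval swept by the pointer of $m$ while $E$ grows from $(1-2\eps)t$ to
$(1-\eps)t$. These intervals have total length $\eps t$. The at most $\ln^4n$ men
who serenaded $l$ during \OA{} account for only $o(t)$ of it, by Lemma
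\ref{invariant} and Corollary \ref{few}.

The search never looks at the scores involving $l$. So, given \OA{} and the
search, each of the other men independently satisfies $x_{ml}\in I_m$ and
$y_{ml}<q_l$ with probability at least $q_l|I_m|$. The probability that none of
them does is at most $\exp(-q_l\eps t/2)\le e^{-K\eps/2}$. If one does, apply
Lemma \ref{legal} at the instant his pointer passes $x_{ml}$. We obtain a
conspiracy of at most $k$ women whose outcome contains $\sigma$, and by Lemma
\ref{invariant},
\[
X\ge U(\sigma)\ge(1-2\eps-o(1))t .
\]
As $K$ is arbitrary, such a conspiracy exists whp. As $\eps$ is arbitrary, part
(\ref{lower}) follows from Lemma \ref{reduction}.
\qed

\medskip

We can also compare the two sexes' stakes. The \emph{damage} of a conspiracy is
the increase in the total rank of the men, and its \emph{gain} is the decrease in
the total rank of all matched women, altruists included.

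\begin{cor}\label{damage}
Under the conditions of Theorem \ref{main}, for all conspiracies with at most $k$
altruists and with $R_M\ge(1+\eps)\tau$, the ratio of damage to gain is
$(1+o(1))\tau R_M/n$. In particular, it tends to $0$ if $k=o(rn/\tau)$.
\end{cor}

\begin{proof}
By Lemma \ref{reduction}, applied both to the conspiracy and to truth-telling,
the damage is $n(R_M-\tau)+o(n\tau)$. The altruists are not worse-off, so their
total rank is $o(n^2/\tau)$, by Corollary \ref{few} for $O$ and the conversion of
scores to ranks in the proof of Lemma \ref{reduction}. The gain is therefore
$n^2(1/\tau-1/R_M)+o(n^2/\tau)$. Divide, and use $R_M\le(1+o(1))t$.
\end{proof}

Thus, in a balanced market, a conspiracy of $o(n/\ln n)$ women which has a
first-order effect lowers the total rank of the whole population. For
$k\ge(1+\eps)n/\ln n$, an asymptotically optimal conspiracy raises it.

\section{Generalizations}

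The definition of a conspiracy requires that no liar be worse-off. Let us see
what happens when this requirement is dropped, and when it is strengthened.

\subsection{Arbitrary Lies}

Once $k$ is well above $r\tau$, nothing is gained by sacrificing liars or by
recruiting men.

\begin{thm}\label{arbitrary}
Let $d,k=o(n)$ and $k/(r\tau)\to\infty$, and fix $\eps>0$. Whp, whenever at most
$k$ people of either sex declare false complete orders, the following holds among
the couples of $N$ in which neither member lies: the men's average rank is at
most $(1+\eps)t$, and the women's is at least $(1-\eps)n/t$.
\end{thm}

\begin{proof}
These couples form a matching $\sigma\in\cS$ with at least $n-k$ couples. Let $Z$
consist of the women who are single under $N$ and the woman who receives the last
serenade, and let $m^*$ be her match. Every truthful man other than $m^*$ prefers
his match to all of $Z$.

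For every set $Z$ of $r$ women and every man $m^*$, define $G(Z,m^*)$ like
$G(w^*)$, but without the requirement $x_{mO(m)}\le x_{mw}$. Repeat the proof of
Lemma \ref{deficiency}, starting with all pointers at $0$ and all women single,
and using time $\tau+s$ instead of $s$. Now $P$ has mean at least $k+2\eps rt$,
and $P'$ has mean $(n-1)\alpha e^{-K}\sim4rt$, so the failure probability is
again at most $2e^{-crt}$. There are
$n\binom{n+d}r=e^{O(r\tau)}=e^{o(rt)}$ pairs $(Z,m^*)$, so whp the conclusion of
the lemma holds for all of them. The argument following the lemma now gives
$U(\sigma)\le(1+\eps)(1+2\eps)t$. As $\eps$ is arbitrary, the theorem follows
from $UV\sim n$ and the conversion of scores to ranks.
\end{proof}

\subsection{Strictly Profitable Lies}

Some liars of section \ref{construction} merely keep their original matches. In a
balanced market this can be avoided, at the price of slightly more than a
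logarithmic factor in the number of liars.

\begin{thm}\label{strict}
Let $d=0$ and $k\le n^{1/4}$, and let $T=T(n)$ satisfy $T/\ln n\to\infty$ and
$k/(T\ln n)\to\infty$. For every fixed $\eps>0$, whp there is a conspiracy of at
most $k$ women, all of them better-off, with $R_M\ge(1-\eps)T$ and
$R_W\le(1+\eps)n/T$.
\end{thm}

We keep the notation of section \ref{construction}, with $K=1$. Here
$\tau=\ln n$ and $Z=\{w^*\}$. Redefine $q_{w^*}=1$, regard every man as
acceptable to $w^*$, and call $q_w$ the \emph{weight} of $w$. For $m\ne m^*$, let
$\varphi(m)$ be the first woman of $W_0\cup\{w^*\}$ after $O(m)$ on his list to
whom he is acceptable. Let $F$ be the smallest subset of $W_0\cup\{w^*\}$ that
contains $w^*$ and every $w\in W_0$ with $\varphi(O(w))\in F$. The liars will
keep the men away from all of $F$.

We need an elementary estimate. Suppose that the women of $W_0\cup\{w^*\}$ whom a
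man has not yet reached have total weight $Q'>1$. Then the probability that a
given one of them, $w$, is the first to whom he is acceptable is at most
\begin{equation}\label{first}
q_w\int_0^1e^{-(Q'-1)x}\,dx\le\frac{q_w}{Q'-1}.
\end{equation}

\begin{lemma}\label{frozen}
Let $\omega\to\infty$ with $\omega\le\tau$. Whp, $F$ has weight at most
$\omega\tau$, $\varphi(O(l))\notin F$, and no woman has more than $\tau^2$
preimages under $\varphi$.
\end{lemma}

\begin{proof}
Condition on the history of \OA. The values $\varphi(m)$ are independent. The
total weight of $W_0\cup\{w^*\}$ is some $Q\sim n/\tau$, and (\ref{first})
applies with $Q'\ge Q-\ln^4n$. The expected number of preimages of a woman is at
most $2\tau$, so the last claim follows from Chernoff's bound.

Explore $F$ from $w^*$: for each discovered woman $w$ in turn, reveal which
undiscovered $w'\in W_0$ have $\varphi(O(w'))=w$. While the explored weight is at
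most $\tau^2$, each does so independently with conditional probability at most
$q_w/(Q-2\ln^4n)$. Let $\eta=n^{-1/2}$ and $\lambda=(1+\eta)|W_0|/Q\sim\tau$. Up
to that point, the exploration is dominated by a branching process in which $w$
has $\mathrm{Poisson}(\lambda q_w)$ children, each a uniformly random member of
$W_0$. The average of $\lambda q_w$ over $W_0$ is at most $1+\eta$, so generation
$j$ has expected weight at most $(1+\eta)^j$.

Let $p_j$ be the probability that a uniformly random member of $W_0$ has
descendants $j$ generations later. By Lemma \ref{structure}, a constant fraction
of $W_0$ has $\lambda q_w\ge1/2$. Hence
\[
p_{j+1}=\Ex\bigl[1-e^{-\lambda q_wp_j}\bigr]\le(1+\eta)p_j-cp_j^2,
\]
which gives $p_j=O(1/j)$ for $1\le j\le\tau^2$. Let
$h=\lceil\sqrt\omega\,\tau\rceil$. The process survives beyond generation $h$
with probability at most $\lambda p_h=o(1)$, and the generations up to $h$ have
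expected weight $O(h)=o(\omega\tau)$. This proves the first claim. The second
follows from (\ref{first}), since $\varphi(O(l))$ is independent of $F$.
\end{proof}

To complete the proof of Theorem \ref{strict}, choose $\omega\to\infty$ so slowly
that $\omega\le\tau$ and $\omega\tau T=o(k)$. Reveal the list of each man
$m\ne m^*$ up to $\varphi(m)$, still ignoring $l$. Run the search with three
changes: a man gets stuck when his pointer reaches a woman of $F$ to whom he is
acceptable, the search fails as soon as step 2 is needed, and the final value of
$E$ is $2T$.

No man ever moves to a window of $F$, so no man is sent off from one. By the
definition of $F$ and Lemma \ref{frozen}, no man gets stuck the first time he is
sent off. As no move is undone, every stuck man other than $m^*$ stands under the
window of a woman to whom he is acceptable. Lemmas \ref{legal} and
\ref{invariant} hold with the same proofs, and now all the liars of Lemma
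\ref{legal} are better-off.

Since $d=0$ and $k\le n^{1/4}$, the factor $e^{o(n)}$ in (\ref{count}) is
$e^{O(\sqrt n)}$. The proof of Lemma \ref{structure} therefore also shows that
whp $Vz_m\le n^{2/3}$ for all $\sigma\in\cS$ and all $m$. So throughout the
search all pointers are $O(n^{2/3}T/n)=o(1)$. Whp, then, the search takes at most
$3T$ units of time, and each man reaches only $o(n)$ women, leaving unreached
weight at least $cn/\tau$. We may abandon the search if one of these bounds is
violated.

Men get stuck at rate at most $\omega\tau$, so whp only $o(k)$ of them do. The
search fails only if a man gets stuck after being sent off from a window that
already has a stuck man. The number of departures from such windows is at most
$k$ plus the number of arrivals at them. At most $k\tau^2$ of these arrivals are
first moves, and the others occur at rate at most $k$. So whp there are
$O(k\tau^2+kT)=O(\sqrt n)$ such departures. By (\ref{first}), each ends with the
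man getting stuck with conditional probability $O(\omega\tau^2/n)$. Hence whp the
search does not fail, and continues until $E=2T$.

Finally, let $I_m$ be the intervals swept while $E$ grows from $T$ to $2T$. As in
section \ref{construction}, Lemma \ref{legal} applies at some instant of this
period, except with probability $e^{-T/(2\tau)}+o(1)=o(1)$. The resulting
conspiracy has $X\ge(1-o(1))T$, and Lemma \ref{reduction} concludes the proof.
\qed

\section{Summary and Open Problems}

We have determined, to first order, what a fully informed conspiracy of $o(n)$
women can achieve by reordering their lists in a uniformly random market with
$d=o(n)$ extra women. Each liar can add $1/(d+1)$ to the men's average rank, the
innocent women's average rank falls in inverse proportion, and nothing more is
possible. The entire first-order effect is due to liars who settle for less than
they could get. The phenomenon which \cite{GF} exhibited in a carefully built
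example is thus the one that governs these markets, and near-uniqueness of the
stable matching gives no protection against it.

We have not shown that the extra logarithmic factor in Theorem \ref{strict} is
necessary, and it would be interesting to find the exact law for strictly
profitable lies, and its dependence on $d$. Our proofs also do not cover $k$ or
$d$ linear in $n$, quotas, or correlated preferences. Lemmas \ref{size} and
\ref{legal} are deterministic, and may serve as a starting point for other
preference distributions.

Finally, our liars are selected after all preferences are known. It remains to
understand how much of their power survives when only a small part of the
preferences can be observed.

\end{document}
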